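# Sound Intervals for Non-modular Features of Bayesian Networks in Nearly $2^n$ Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the posteriors of non-modular features of a Bayesian network structure, such as combined paths, limited-length paths and d-separations. We give a deterministic algorithm that, for any fixed $k$ and any structure-modular prior on $n$ variables, selects polynomially many weighted DAGs in $2^{n+o(n)}$ time. This one list yields narrow intervals that are certain to contain the posteriors of all such features of $k$ variables. The guarantee persists after conditioning on the presence of paths, however improbable they are. We also show that, under the Exponential Time Hypothesis, exact computation takes $2^{\Theta(rn)}$ time for a combination of $r$ paths and $2^{\Theta(n\log L)}$ time for a single path of length at most $L$.

## 1. Introduction

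The structure of a Bayesian network is a directed acyclic graph (DAG) on $n$ variables. When the structure is learned for the purpose of discovery, a typical question names a few variables and leaves the others free to act as intermediaries. Does gene $x$ influence gene $z$ through gene $y$? Does it do so in at most three steps? Do $x$ and $y$ have a common cause? Bayesian model averaging answers such a question by the total posterior probability of the DAGs that have the corresponding feature (Friedman and Koller, 2003).

Dynamic programming (DP) handles *modular* features, such as edges. It takes $2^n\mathrm{poly}(n)$ time under an order-modular prior (Koivisto and Sood, 2004), which favors DAGs with many topological orders. Under the standard structure-modular prior it takes $3^n\mathrm{poly}(n)$ time (Tian and He, 2009), or $O(2.985^n)$ time with fast matrix multiplication (Koivisto and Röyskö, 2020). Much less is known about *non-modular* features. Parviainen and Koivisto (2011) computed the posterior of a single path in $3^n\mathrm{poly}(n)$ time under the order-modular prior. Under the structure-modular prior, Chen et al. (2015) obtained $5^n\mathrm{poly}(n)$ time and also treated a path through a given node, and Pensar et al. (2020) lowered the base for a single path to 3.

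He, Tian and Wu (2015) drew attention to general combined paths and limited-length paths, for which they knew no exact method other than enumerating all DAGs. They estimated such features from exact samples under the order-modular prior, and corrected the bias of that prior by reweighting. Exact samplers for the structure-modular prior came later, with time $3^n\mathrm{poly}(n)$ (Talvitie et al., 2019) and expected time $O(2.829^n)$ (Harviainen and Koivisto, 2024). Markov chain methods reach larger networks but have no comparable guarantee (see Nikzad and Koivisto, 2026).

Two aims of He et al. are not met even by exact samples. The first is a *sound interval*, which contains the posterior with certainty. Their interval, following Tian et al. (2010), is as wide as the posterior mass of the DAGs not yet seen, so a diffuse posterior requires super-exponentially many DAGs. The second is the conditional posterior $p(f\mid g,D)$, which shows how one feature $g$ bears on another feature $f$. It is also what a user with background knowledge about paths needs (Chen et al., 2016). A sampler draws about $1/p(g\mid D)$ DAGs before one of them satisfies $g$.

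In this paper we first develop a deterministic algorithm, called MMDS, that addresses both aims (Theorem 1). For fixed $k$ it runs in $2^{n+o(n)}$ time under either prior and returns a list of polynomially many weighted DAGs. The list gives a sound interval of width $2\epsilon$ for every feature determined by the paths among at most $k$ variables, including every property of the latent projection onto those variables. For a feature $g$ that only asserts the presence of paths, the error is relative, and posteriors conditional on $g$ have sound intervals of width $2\epsilon$ as well. The running time is asymptotically below all the bounds quoted above for the structure-modular prior, including the one for drawing a single sample. The base 2 is optimal.

Next we determine the cost of exact computation under the Exponential Time Hypothesis (ETH), up to a constant factor in the exponent (Proposition 3 and Theorem 2). For general combined paths, enumeration of all DAGs is essentially optimal. Even a single path requires $2^{\Omega(n\log n)}$ time once a length limit is part of the input. To our knowledge, neither the sound intervals nor these lower bounds were known.

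Our algorithm runs a DP whose entries are weighted lists of partial graphs, and shortens each list while preserving its low-degree moments. Such a use of Carathéodory's theorem is known in numerical analysis as recombination (Litterer and Lyons, 2012), and it resembles the representative weight functions of Lokshtanov et al. (2021). The analysis uses the polynomial approximation of OR (Nisan and Szegedy, 1994) and of narrow DNF formulas (Buhrman et al., 2005; Sherstov, 2020). Randomized relative approximations are known for related problems, namely reachability in a fixed DAG with independent edges (Feng and Guo, 2024) and counting for nondeterministic automata and branching programs (Arenas et al., 2021; Meel and de Colnet, 2024).

Section 2 gives the setting and defines the features. Section 3 develops the algorithm, Section 4 treats exact computation, and Section 5 concludes. Appendix A contains the proofs.

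## 2. Bayesian Learning of Bayesian Networks

Let $V=\{1,\dots,n\}$ with $n\ge2$. We identify a directed graph on $V$ with its set of edges and write $Pa_v$ for the parent set of $v$. Given data $D$, each node $v$ and each $P\subseteq V-\{v\}$ have a weight $w_v(P)\ge0$, the product of a local score and a prior term. A bound on the in-degree can be expressed by zero weights, but we do not assume one.

The posterior $p(G\mid D)$ of a DAG $G$ is proportional to $\mu(G)$, where

$$\mu(G)=\prod_v w_v(Pa_v)\qquad\text{or}\qquad \mu(G)=\sum_{\prec}\prod_v q_v(U_v^\prec)\,w_v(Pa_v)$$

under the *structure-modular* or the *order-modular* prior, respectively. The sum runs over the topological orders $\prec$ of $G$, the set $U_v^\prec$ consists of the predecessors of $v$, and $q_v\ge0$. We assume that $\mu$ is not identically zero.

A *list* $\lambda$ assigns nonnegative weights to directed graphs on $V$. Its size is the number of graphs of positive weight, and $\lambda(f)=\sum_G\lambda(G)f(G)$. Thus, for features $f$ and $g$ with values in $\{0,1\}$,

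$$p(f\mid D)=\mu(f)/\mu(1),\qquad p(f\mid g,D)=\mu(fg)/\mu(g).$$

Our upper bounds count arithmetic operations and comparisons, with the weights given as input. Remark 2 covers bit operations. Logarithms are to base 2.

### 2.1 Features of $k$ Variables

Let $K\subseteq V$. A *$K$-path* is a directed path with no interior node in $K$. Let $\mathrm{dist}^K_G(u,v)$ be the least length of a $K$-path from $u$ to $v$ in $G$. It is $\infty$ if there is no such path, and $0$ if $u=v$. The *queries on $K$* are the following statements, for distinct $x,y\in K$:

- **Path:** $\mathrm{dist}^K_G(x,y)\le\ell$, where $1\le\ell\le n-1$.
- **Common cause:** some $z\notin K$ has $K$-paths to both $x$ and $y$.
- **Common child:** some $z\notin K$ is a child of both $x$ and $y$.

Their answers form the *profile* of $K$ in $G$. A *feature on $K$* is any Boolean function of these answers. It is *positive* if the function is monotone, that is, built from the queries and constants by AND and OR.

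Any path between nodes of $K$ can be cut into $K$-paths. Hence "there is a path from $x$ to $y$", written $x\leadsto y$, is a positive feature on every $K\supseteq\{x,y\}$, with or without a length limit. The same holds for an edge and for membership in a Markov blanket. All five non-modular features studied by He et al. (2015) are features on at most three variables, and four of them are positive.

The profile also determines the latent projection of $G$ onto $K$ (Verma and Pearl, 1990). It therefore determines every d-separation among subsets of $K$, and whether a causal effect is identifiable when only $K$ is observed (Shpitser and Pearl, 2006).

### 2.2 Sound Intervals from Posterior Mass

Suppose that a set of DAGs has posterior mass $\Delta$, and that $\hat p$ is the posterior average of $f$ within this set. Then

$$\Delta\hat p\le p(f\mid D)\le\Delta\hat p+1-\Delta \tag{1}$$

(Tian et al., 2010; He et al., 2015). The interval applies to any feature, but its width is $1-\Delta$. For a uniform posterior, width $1/2$ already requires $2^{\Omega(n^2)}$ DAGs. The list constructed below need not cover any appreciable posterior mass.

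## 3. DAG Generating Programs and the DAG Selection Algorithm

We first express the posterior, up to a small relative error, by a DP with nonnegative terms and $2^{n+o(n)}$ states. We then show how to shorten lists of partial graphs, and finally combine the two constructions.

### 3.1 DAG Generating Programs

A *program* has states arranged in layers, with transitions from each layer to the next. Each state $s$ carries a set $U(s)\subseteq V$ of placed nodes. The first layer is a single state with $U(s)=\emptyset$, and every state in the last layer has $U(s)=V$. A transition $s\to s'$ has a coefficient $c\ge0$ and is of one of two kinds:

- It is *idle*, and $U(s')=U(s)$.
- It *places* a node $v\notin U(s)$, and $U(s')=U(s)\cup\{v\}$. It then carries sets $R\subseteq S\subseteq U(s)$ with $|R|\le1$.

A *run* follows transitions from the first layer to the last, choosing a parent set $R\subseteq Pa_v\subseteq S$ whenever it places $v$. Its output is a DAG. Its weight is the product of its coefficients and of the weights $w_v(Pa_v)$. Let $\nu(G)$ be the total weight of the runs with output $G$.

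For the order-modular prior, take the subsets $U\subseteq V$ as states, and place $v$ with $c=q_v(U)$, $R=\emptyset$ and $S=U$. This is the DP of Koivisto and Sood (2004), and it has $\nu=\mu$.

For the structure-modular prior, every DAG should be counted once. We follow a depth-first version of the topological sort of Kahn (1962), and defer a few nodes at random to keep its stack short. Given $0<\eta<1$, put

$$B=\min\Big\{n,\ \Big\lceil\sqrt{6n\ln(3n^2/\eta)}\Big\rceil\Big\},\qquad \theta=\frac{B}{6n},\qquad T=(n+1)(n+2).$$

A *configuration* consists of the set $U$ of placed nodes, a set $Q\subseteq U$ of deferred nodes, and a stack of pairs $(u,i)$. Here $u\in(U-Q)\cup\{0\}$, where $0$ is an auxiliary node, and $0\le i\le n$ is a pointer. Initially $U=Q=\emptyset$ and the stack holds $(0,0)$.

A node $u\in(U-Q)\cup\{0\}$ *has visited* $v$ if it is not on the stack or its pointer is at least $v$. Let $\mathrm{Vis}(v)$ be the set of these nodes. The *traversal* of a DAG $G$ performs the following step $T$ times:

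- If the stack is empty, move the least node $u$ of $Q$ to the stack as $(u,0)$. If $Q$ is also empty, do nothing.
- If the top of the stack is $(u,n)$, remove it.
- Otherwise advance the top from $(u,v-1)$ to $(u,v)$, so that $u$ visits $v$. If now $v\notin U$ and $Pa_v\cup\{0\}\subseteq\mathrm{Vis}(v)$, add $v$ to $U$ and toss a coin. With probability $\theta$ add $v$ to $Q$, and otherwise push $(v,0)$.

The traversal *aborts* if $|Q|$ exceeds $B$ or the stack height exceeds $B+1$.

We turn the traversal into a program by replacing the test on $G$ with a choice. The states in layer $j$ are the configurations reachable in $j$ steps without aborting, and in layer $T$ we keep those with $U=V$. When $u$ visits a node $v\notin U$, one idle transition of coefficient 1 leaves $v$ unplaced. If $0\in\mathrm{Vis}(v)$ after this visit, two further transitions place $v$, with

$$R=\{u\}-\{0\},\qquad S=\mathrm{Vis}(v)-\{0\}.$$

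One defers $v$ and has coefficient $\theta$. The other pushes $v$ and has coefficient $1-\theta$. All other steps are idle with coefficient 1. The program sums over the coins, so its construction involves no randomness.

**Proposition 1.** *Under either prior, the program has $2^{n+O(\sqrt{n\log(n/\eta)}\,\log n)}$ states, and every DAG $G$ satisfies*

$$(1-\eta)\mu(G)\le\nu(G)\le\mu(G).$$

### 3.2 List Compression

For a directed graph $H$, distinct nodes $u,v\in V$ and $1\le\ell\le n-1$, define the indicator

$$I^K_{u,v,\ell}(H)=[\,\mathrm{dist}^K_H(u,v)\le\ell\,].$$

Fix integers $k$ and $d$. A *monomial* is a product of at most $d$ indicators with a common $K$, where $|K|\le k$. The empty product is included. There are at most

$$M=(n+1)^k(n^3+1)^d$$

monomials. Two lists are *equivalent* if they give the same value to every monomial.

The procedure COMPRESS returns an equivalent list of size at most $M$, using only graphs of the given list. While more than $M$ graphs remain, it takes $M+1$ of them and finds a linear dependence among their vectors of monomial values. After a change of sign if necessary, some coefficient is positive. It then subtracts from the weights the largest multiple of the dependence that keeps them nonnegative, which removes at least one graph. The time is polynomial in $M$, $n$ and the size of the input list.

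We will compress a list of partial graphs before the rest of the DAG is known. Say that a directed graph $A$ and a class $\mathcal H$ of directed graphs form a *split* in either of two cases:

- **(a)** For some $U\subseteq V$, all edges of $A$ lie within $U$, and $\mathcal H$ consists of the graphs whose edges all point into $V-U$.
- **(b)** For some $v\in V$, no edge of $A$ points into $v$, and $\mathcal H$ consists of the graphs whose edges all point into $v$.

For a list $\lambda$ on $\mathcal H$, write $\lambda_A(f)=\sum_H\lambda(H)f(A\cup H)$. The next proposition shows that a degree sublinear in $n$ protects all completions $A$ simultaneously.

**Proposition 2.** *There is an absolute constant $C$ with the following property. Let $2\le k\le n$, $0<\eta\le1/2$ and*

$$d=\big\lceil Ck^2n^{3/4}\log n\,\log(n/\eta)\big\rceil. \tag{2}$$

*Let $(A,\mathcal H)$ be a split and let $\lambda,\lambda'$ be equivalent lists on $\mathcal H$. If $|K|\le k$, $f$ is a feature on $K$ and $g$ is a positive feature on $K$, then*

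$$|\lambda_A(fg)-\lambda'_A(fg)|\le\eta\,\big(\lambda_A(g)+\lambda'_A(g)\big). \tag{3}$$

Only completed graphs that satisfy $g$ contribute to the right side of (3). This is what permits conditioning on a very rare $g$.

### 3.3 MMDS Algorithm

Identify a parent set $P$ of $v$ with the graph of the edges from $P$ to $v$. Let $W_{v,R,S}$ be the list that gives weight $w_v(P)$ to each $P$ with $R\subseteq P\subseteq S$. The product $\lambda\otimes\lambda'$ of two lists consists of the unions of a graph from each, with the weights multiplied.

Given $k$ and $\epsilon$, set $\eta=\epsilon/(16(2T+1))$ and choose $d$ by (2). The Moment-Matching DAG Selection (MMDS) algorithm has three steps.

- **Step 1 (Family Step).** For each $v$ and each $R\subseteq V-\{v\}$ with $|R|\le1$, do the following. For $S\subseteq V-\{v\}$, let $F^0_S$ give weight $w_v(S)$ to $S$ if $R\subseteq S$, and be empty otherwise. For $i=1,\dots,n$ and all $S$, put
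$$F^i_S=\begin{cases}\mathrm{COMPRESS}\big(F^{i-1}_S+F^{i-1}_{S-\{i\}}\big)&\text{if }i\in S,\\ F^{i-1}_S&\text{otherwise.}\end{cases}$$
Store $F_{v,R,S}=F^n_S$.

- **Step 2 (Backward Step).** Build the program of Section 3.1. For $s$ in the last layer, let $\Lambda_s$ give weight 1 to the empty graph. Going backward through the layers, put $\Lambda_s=\mathrm{COMPRESS}(\tilde\Lambda_s)$, where
$$\tilde\Lambda_s=\sum_{s\to s'\text{ idle}}c\,\Lambda_{s'}+\sum_{s\to s'\text{ placing}}c\,F_{v,R,S}\otimes\Lambda_{s'}. \tag{4}$$

- **Step 3 (Output Step).** Compress the list of the initial state once more. In place of the monomials, use the indicators of the possible profiles of all sets $K$ with $|K|\le k$. Return the resulting list $\hat\mu$.

The estimators are $\hat p(f\mid D)=\hat\mu(f)/\hat\mu(1)$ and $\hat p(f\mid g,D)=\hat\mu(fg)/\hat\mu(g)$. The algorithm does not need to know $K$, $f$ or $g$. The following is our main result.

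**Theorem 1.** *Let $2\le k\le n$ and $0<\epsilon\le1/2$. Under any structure-modular or order-modular prior, the MMDS algorithm deterministically returns $n^{O(k^2)}$ weighted DAGs in time*

$$2^{\,n+O(k^2n^{3/4}\log^2n\,\log(n/\epsilon))}.$$

*For every $K$ with $|K|\le k$, every feature $f$ on $K$ and every positive feature $g$ on $K$:*

*(i) $|\hat p(f\mid D)-p(f\mid D)|\le\epsilon$.*

*(ii) $|\hat p(g\mid D)-p(g\mid D)|\le\epsilon\,p(g\mid D)$.*

*(iii) If $p(g\mid D)>0$, then $|\hat p(f\mid g,D)-p(f\mid g,D)|\le\epsilon$.*

Thus $[\hat p-\epsilon,\hat p+\epsilon]$ is a sound interval in (i) and (iii), and $[\hat p/(1+\epsilon),\hat p/(1-\epsilon)]$ is one in (ii). Since (i) holds for all $f$, the list reproduces the posterior distribution of every latent projection onto $k$ variables within total variation distance $\epsilon$.

For fixed $k$, the time is $2^{n+o(n)}$ even for $\epsilon=2^{-n^{1/5}}$, and each later question is answered by inspecting polynomially many DAGs. For $\epsilon\ge1/\mathrm{poly}(n)$, the time remains $2^{n+o(n)}$ for $k$ as large as $n^{1/9}$.

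**Remark 1.** *On the optimality of the base 2.*

Give every empty parent set weight 1 and every other parent set weight 0, under the structure-modular prior. The edge $x\to y$ has posterior 0. Changing any one weight $w_y(P)$ with $x\in P$ to 9 raises this posterior to $0.9$. So with unrestricted in-degree, a sound interval of width below $0.9$ requires reading at least $2^{n-2}$ weights.

**Remark 2.** *On numerical precision.*

Suppose that the inputs are rationals of at most $\beta$ bits. Round each input, and each weight returned by COMPRESS, down to a binary floating-point number with relative error at most $\eta$. A rounding multiplies weights by factors in $[1-\eta,1]$, so it also satisfies (3). The proof in Appendix A.3 then applies with $O(n^3)$ intermediate lists, treating each round of Step 1 and each rounding separately, and with $\eta=\Theta(\epsilon/n^3)$.

COMPRESS works with 0/1 matrices, so it adds only $\mathrm{poly}(M)$ bits to the common denominator of its input. The compressions are nested to depth $O(n^2)$. Theorem 1 therefore holds for bit operations with an extra factor $\mathrm{poly}(\beta)$.

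## 4. Complexity Results for Exact Posteriors

We now ask whether the error in Theorem 1 can be removed, and whether (ii) can be extended to all features. This section uses the structure-modular prior. A simple upper bound comes from labeling each node by the paths that reach it.

**Proposition 3.** *Let $f$ be a polynomial-time computable Boolean function of $r$ path features $x_i\leadsto y_i$. Put $c_i=L_i+2$ if the $i$th path has a length limit $L_i$, and $c_i=2$ if it has none. Then $p(f\mid D)$ can be computed exactly in $(3c_1\cdots c_r)^n\,\mathrm{poly}(n,r)$ time.*

ETH states that, for some constant $\sigma>0$, no algorithm decides 3-SAT on $N$ variables in $O(2^{\sigma N})$ time. It implies that the exponent in Proposition 3 has the right order both in $r$ and in the length limit.

**Theorem 2.** *Assume ETH. There is a constant $c>0$ such that the following hold for integer weights of $\mathrm{poly}(n)$ bits.*

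*(i) Consider deciding whether the feature "none of $x_1\leadsto y_1,\dots,x_r\leadsto y_r$ holds" has posterior zero. For every sufficiently large fixed $r$, this cannot be done in $O(2^{crn})$ time, even with in-degree at most $r$. If $r\le n$ is part of the input, it cannot be done in $2^{o(n^2)}$ time.*

*(ii) Consider approximating, within a factor of 2, the posterior of the feature "there is no path of length at most $L$ from $x$ to $y$". For every sufficiently large fixed $L$, this cannot be done in $O(L^{cn})$ time. If $L$ is part of the input, it cannot be done in $2^{o(n\log n)}$ time.*

Both features are complements of positive features, so the same bounds apply to the exact posteriors of positive features. Part (ii) also shows that positivity cannot be dropped from Theorem 1(ii), even for $k=2$. Feng and Guo (2024) found a related asymmetry between reliability and unreliability in a fixed DAG. Table 1 summarizes the comparison.

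| Feature | Exact posterior (under ETH) | Sound interval |
|---|---|---|
| Combination of $r$ paths, $r$ fixed | $2^{\Theta(rn)}$ | $2^{n+o(n)}$ |
| One path of length at most $L$, $L$ fixed | $2^{\Theta(n\log L)}$ | $2^{n+o(n)}$ |
| One path, length limit in the input | $2^{\Theta(n\log n)}$ | $2^{n+o(n)}$ |

*Table 1: Time for exact posteriors and for sound intervals of width $1/\mathrm{poly}(n)$.*

## 5. Conclusion

Exact posteriors of combined and limited-length paths can require super-exponential time under ETH. Nevertheless, one deterministic computation in $2^{n+o(n)}$ time gives narrow sound intervals for all features of a few variables. It does so without the bias of the order-modular prior, for arbitrarily diffuse posteriors, and conditionally on arbitrarily rare positive features.

The results are asymptotic. The lower-order term in Theorem 1 dominates at the network sizes handled by current exact software, and we report no experiments. Whether that term can be reduced to a polynomial factor remains open. So does the extension to features that the profile of a small set does not determine, such as d-separation given a linear number of variables.

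## Appendix A. Proofs of Propositions and Theorems

### A.1 Proof of Proposition 1

The order-modular case is immediate, so consider the structure-modular prior. A configuration is specified by $U$, at most $B$ deferred nodes and at most $B+1$ pairs. This gives $2^{n+O(B\log n)}$ states.

*The traversal places every node.* Ignore aborts for the moment. Each of the $n+1$ nodes accounts for at most $n$ visits, one removal from the stack and one move from $Q$. Hence the stack and $Q$ are empty after $T$ steps. By then node $0$ and all placed nodes have visited every node. If some node were unplaced, take the first such $v$ in a topological order of $G$. It would have been placed when the last member of $Pa_v\cup\{0\}$ visited it, a contradiction.

*Runs correspond to traversals.* The set $\mathrm{Vis}(v)$ starts empty and changes only by gaining $u$ at the unique step at which $u$ visits $v$.

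Consider a run with output $G$ that places $v$ at the visit by $u$. At that step $u\in Pa_v\cup\{0\}\subseteq\mathrm{Vis}(v)$, so the test of the traversal succeeds. At all earlier visits to $v$ the test fails, because $u\notin\mathrm{Vis}(v)$. The run therefore coincides with the traversal of $G$ for the same coins.

Conversely, suppose that the traversal places $v$ at the visit by $u$. This is the first time that $Pa_v\cup\{0\}\subseteq\mathrm{Vis}(v)$, so $u\in Pa_v\cup\{0\}$. Thus $0\in\mathrm{Vis}(v)$ and $R\subseteq Pa_v\subseteq S$, and a traversal that does not abort is a run. Every run has exactly one coin per node. It follows that

$$\nu(G)=\mu(G)\cdot\Pr(\text{the traversal of }G\text{ does not abort}).$$

*Aborts are rare.* If $B=n$, no abort is possible. Suppose that $B<n$, and consider the traversal with aborts ignored. The probability that at least $B$ nodes are deferred is at most

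$$\binom nB\theta^B\le(e/6)^B\le e^{-\theta B}.$$

A *phase* begins at the start and whenever a node moves from $Q$ to the stack. There are at most $n+1$ phases. Fix a phase and a node $v$, and condition on the history before the phase. Let $Y$ be the set of proper ancestors of $v$ that are still unplaced. This set is determined by the history, and its coins have not been tossed.

Suppose that pushing $v$ in this phase raises the stack height to $B+2$. The nodes above the bottom of the stack were placed in this phase, and each is a parent of the next. Thus $|Y|\ge B$.

All of $Y$ is placed before $v$, and hence in this phase. Each node of $Y$ has a child in $Y\cup\{v\}$, and must have visited that child by the time the child is placed. A deferred node visits nothing until a later phase. So no node of $Y$ was deferred, which has conditional probability at most $(1-\theta)^B\le e^{-\theta B}$.

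By a union bound, the probability of an abort is at most

$$(1+n(n+1))\,e^{-B^2/(6n)}\le\eta.\qquad\blacksquare$$

### A.2 Proof of Proposition 2

We need two lemmas. A *monotone 2-DNF* is an OR of terms, each an AND of at most two variables. The constants 0 and 1 are included. The first lemma uses the block decomposition of Buhrman et al. (2005). Sherstov (2020) obtains smaller degrees for such formulas, but we give a direct proof of the one-sided form that we need.

**Lemma 1.** *Let $\phi$ be a monotone 2-DNF in $N$ variables, and let $0<\delta\le1/2$. There is a real polynomial $\pi$ of degree $O(N^{3/4}\log(1/\delta))$ such that $(1-\delta)\phi\le\pi\le\phi$ on $\{0,1\}^N$.*

**Proof.** Let $\mathcal T_j$ be the Chebyshev polynomial of degree $j$. For $m\ge1$ take $j=\lceil\sqrt m\log(2/\delta)\rceil$ and define

$$h_{m,\delta}(t)=1-\left(\frac{\mathcal T_j(1+(1-t)/m)}{\mathcal T_j(1+1/m)}\right)^2.$$

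We have $|\mathcal T_j|\le1$ on $[-1,1]$, and

$$\mathcal T_j(1+1/m)\ge\tfrac12(1+m^{-1/2})^j\ge\tfrac12\,2^{j/\sqrt m}\ge1/\delta.$$

Hence $h_{m,\delta}(0)=0$, and $1-\delta\le h_{m,\delta}\le1$ on $[1,m]$. The degree is $O(\sqrt m\log(1/\delta))$.

Assume that $\phi$ is not constant. Divide the variables into $m=\lceil\sqrt N\rceil$ blocks of size at most $m$. Let $\phi_i$ be the OR of the terms that contain a variable of block $i$.

Fixing block $i$ to an assignment $a$ turns $\phi_i$ into a constant or an OR of single variables. Let $\pi_{i,a}$ be that constant, or $h_{N,1/2}$ applied to the sum of those variables. Then

$$\pi_i=\sum_a[\text{block }i\text{ equals }a]\;\pi_{i,a}$$

is a polynomial of degree $O(\sqrt N)$ with $\phi_i/2\le\pi_i\le\phi_i$. The sum $t=2\sum_i\pi_i$ is 0 when $\phi=0$, and lies in $[1,2m]$ when $\phi=1$. Take $\pi=h_{2m,\delta}(t)$. $\blacksquare$

**Lemma 2.** *Let $(A,\mathcal H)$ be a split and let $\phi$ be a query on $K$. For $H\in\mathcal H$, the value $\phi(A\cup H)$ is a monotone 2-DNF in at most $2n$ of the indicators $I^K_{u,v,\ell}(H)$.*

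**Proof.** In case (a), no edge of $A$ can follow an edge of $H$ along a directed path. So for $z\ne y$,

$$\mathrm{dist}^K_{A\cup H}(z,y)=\min_{u\in(V-K)\cup\{z,y\}}\big(\mathrm{dist}^K_A(z,u)+\mathrm{dist}^K_H(u,y)\big). \tag{5}$$

Indeed, a shortest $K$-path splits at such a node $u$. Conversely, each finite sum on the right is the length of a walk with no interior node in $K$, and such a walk contains a $K$-path.

Since $A$ is fixed, (5) writes a path query as an OR of constants and at most $n$ indicators. It also writes $[\mathrm{dist}^K_{A\cup H}(z,y)<\infty]$ as an OR of constants and indicators $I^K_{u,y,n-1}$. A common-cause query is an OR, over $z\notin K$, of the AND of two such expressions. Expanding it gives a monotone 2-DNF in the indicators $I^K_{u,x,n-1}$ and $I^K_{u,y,n-1}$. A common-child query is

$$\bigvee_{z\notin K}\big([x\to z\in A]\vee I^K_{x,z,1}\big)\wedge\big([y\to z\in A]\vee I^K_{y,z,1}\big),$$

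which also expands to the required form.

In case (b), the query is a monotone function of the edge indicators $I^K_{u,v,1}(H)$, $u\ne v$. A true query is witnessed by at most two directed paths, and each has at most one edge into $v$. So every minimal $H$ that makes the query true has at most two edges. $\blacksquare$

We now prove the proposition. The profile of $K$ can be found by a decision tree that asks at most

$$t=k^2(\lceil\log n\rceil+2)$$

queries. The tree asks each common-cause and common-child query directly, and finds each distance in $\{1,\dots,n-1,\infty\}$ by binary search. The search returns a finite value $\ell$ only after receiving "yes" to the query with limit $\ell$.

Put $\delta=\eta/t$. By Lemmas 1 and 2, each query $\phi$ has a polynomial $\pi_\phi$ in the indicators $I^K_{u,v,\ell}$, of degree $O(n^{3/4}\log(n/\eta))$, such that

$$(1-\delta)\,\phi(A\cup H)\le\pi_\phi(H)\le\phi(A\cup H)\qquad\text{for all }H\in\mathcal H.$$

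Run the tree, answering each query $\phi$ with "yes" independently with probability $\pi_\phi(H)$. Let $\Pi(H)$ be the expected value of $fg$ on the returned profile. The probability of reaching a given leaf is a product of at most $t$ factors $\pi_\phi$ or $1-\pi_\phi$. For a sufficiently large $C$ in (2), $\Pi$ is therefore a linear combination of monomials. Hence $\lambda(\Pi)=\lambda'(\Pi)$.

A false query is never answered "yes". So every query that holds in the returned profile also holds in $A\cup H$. If $g(A\cup H)=0$, monotonicity makes $g$ zero on the returned profile, and $\Pi(H)=0$. In every case, all answers are correct with probability at least $1-t\delta=1-\eta$. Together these facts give

$$|\Pi(H)-(fg)(A\cup H)|\le\eta\,g(A\cup H).$$

Summing this inequality against $\lambda$ and against $\lambda'$ proves (3). $\blacksquare$

### A.3 Proof of Theorem 1

*Invariants.* Equivalence is preserved under sums of lists. By induction on $i$, the list $F^i_S$ is equivalent to the list of all $P$, with weights $w_v(P)$, such that $R\subseteq P\subseteq S$ and $P$ agrees with $S$ on $\{i+1,\dots,n\}$. It also uses only such sets $P$. Hence $F_{v,R,S}$ is equivalent to $W_{v,R,S}$ and uses only its parent sets.

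By backward induction, every graph in $\Lambda_s$ or $\tilde\Lambda_s$ is produced by a partial run from $s$ to the last layer. All its edges therefore point into $V-U(s)$. In particular, the graphs in $\hat\mu$ are outputs of runs, so they are DAGs.

*Cost.* Step 1 makes $O(n^32^n)$ compressions of lists of size at most $2M$. Step 2 makes one compression per state, of a list of size $O(nM^2)$. Step 3 uses at most $(n+1)^k(4n)^{k^2}$ indicators, which bounds the output size. Since

$$\log M=O\big(k^2n^{3/4}\log^2n\,\log(n/\epsilon)\big),$$

Proposition 1 gives the stated time.

*Accuracy.* Fix $K$ and a positive feature $g$ on $K$. Call two lists $\rho,\rho'$ *close* if every feature $f$ on $K$ satisfies

$$|\rho(fg)-\rho'(fg)|\le\eta\,\big(\rho(g)+\rho'(g)\big). \tag{6}$$

A nonnegative linear combination of close pairs is a close pair. Errors made at different states of one layer will therefore count only once.

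Let $\alpha_s$ be the list of the graphs produced by partial runs from the initial state to $s$, with their exact weights. Their edges lie within $U(s)$. These lists are used only in the analysis. Put

$$\nu_j=\sum_{s\text{ in layer }j}\alpha_s\otimes\Lambda_s,\qquad \tilde\nu_j=\sum_{s\text{ in layer }j}\alpha_s\otimes\tilde\Lambda_s .$$

For the last layer $\nu_j=\nu$, and $\nu_0$ is the list of the initial state. Separating the last transition of each partial run gives

$$\nu_{j+1}=\sum_{s\text{ in layer }j}\alpha_s\otimes\Big(\sum_{s\to s'\text{ idle}}c\,\Lambda_{s'}+\sum_{s\to s'\text{ placing}}c\,W_{v,R,S}\otimes\Lambda_{s'}\Big).$$

By (4), $\tilde\nu_j$ arises from $\nu_{j+1}$ by replacing each $W_{v,R,S}$ with $F_{v,R,S}$. Fix a placing transition, a graph of $\alpha_s$ and a graph of $\Lambda_{s'}$. The union $A$ of these two graphs has no edge into $v$, so Proposition 2 applies with a split of type (b). Summing over these choices shows that $\nu_{j+1}$ and $\tilde\nu_j$ are close.

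Next, $\nu_j$ arises from $\tilde\nu_j$ by replacing each $\tilde\Lambda_s$ with $\Lambda_s$. For each graph $A$ of $\alpha_s$, Proposition 2 applies with a split of type (a) and $U=U(s)$. So $\tilde\nu_j$ and $\nu_j$ are close. Finally, $\mu$ and $\nu$ are close by Proposition 1.

We have joined $\mu$ to $\nu_0$ by at most $J=2T+1$ close pairs, and $J\eta=\epsilon/16$. Taking $f\equiv1$ in (6) gives

$$\rho'(g)\le\frac{1+\eta}{1-\eta}\,\rho(g)\le e^{3\eta}\rho(g).$$

Hence every list in the chain has $\rho(g)\le2\mu(g)$. Step 3 preserves the value of every feature on $K$. Adding (6) along the chain therefore yields

$$|\hat\mu(fg)-\mu(fg)|\le4J\eta\,\mu(g)=\gamma\,\mu(g),\qquad\text{where }\gamma=\epsilon/4. \tag{7}$$

In particular, $|\hat\mu(g)-\mu(g)|\le\gamma\mu(g)$. The constant 1 is positive, so also $|\hat\mu(1)-\mu(1)|\le\gamma\mu(1)$. The relative error of $\hat p(g\mid D)$ is thus at most $2\gamma/(1-\gamma)\le\epsilon$, which is (ii).

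For (iii), let $p=p(f\mid g,D)$. By (7),

$$|\hat\mu(fg)-p\,\hat\mu(g)|\le|\hat\mu(fg)-\mu(fg)|+p\,|\mu(g)-\hat\mu(g)|\le2\gamma\,\mu(g).$$

Dividing by $\hat\mu(g)\ge(1-\gamma)\mu(g)$ proves (iii). Part (i) is the case $g\equiv1$. $\blacksquare$

### A.4 Proof of Proposition 3

Give each node $v$ a vector of labels $(a_1(v),\dots,a_r(v))$. For a path with limit $L_i$, require $a_i(x_i)=0$ and

$$a_i(v)=\min\Big\{L_i+1,\ 1+\min_{u\in Pa_v}a_i(u)\Big\}\qquad(v\ne x_i),$$

where the minimum over the empty set is $\infty$. For an unlimited path, require $a_i(v)=1$ if $v=x_i$ or some parent $u$ has $a_i(u)=1$, and $a_i(v)=0$ otherwise.

By induction along a topological order, every DAG has exactly one labeling that meets these requirements, and this labeling determines $f$. For each of the $(c_1\cdots c_r)^n$ labelings, set to zero the weights $w_v(P)$ that violate a requirement at $v$. Then compute the total weight of all DAGs in $3^n\mathrm{poly}(n)$ time by the algorithm of Tian and He (2009). The sum over the labelings with $f=1$ is $\mu(f)$, and the sum over all labelings is $\mu(1)$. $\blacksquare$

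### A.5 Proof of Theorem 2

By the sparsification lemma (Impagliazzo et al., 2001), ETH gives a constant $\sigma>0$ such that satisfiability of formulas with $N$ clauses, each of at most three literals, cannot be decided in $O(2^{\sigma N})$ time. We may assume that each variable occurs in at most three clauses. To arrange this, replace the occurrences of a variable by copies joined in a cycle of implications, which multiplies $N$ by at most 4. There are at most $3N$ variables.

In both reductions, parent sets that are not mentioned have weight 0. Writing out the full weight tables takes $2^n\mathrm{poly}(n,N)$ time.

**(i) Combined paths.** Let $r\ge9$ and $t=\lfloor r/9\rfloor$. Divide the variables into at most $\lceil3N/t\rceil$ groups of size at most $t$. A clause *meets* a group if it contains one of its variables. Each group meets at most $3t$ clauses, so each clause shares a group with fewer than $9t$ others. Color the clauses greedily with $r$ colors so that clauses meeting a common group have distinct colors.

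Create the following nodes. Each listed parent set has weight 1.

- For each color $j$ there is a node $x_j$ with no parents.
- For each group there is a node with one parent set for each truth assignment $\tau$ of the group. This set contains $x_j$ exactly when the group meets a clause of color $j$ and $\tau$ makes none of that clause's literals true.
- The clauses of color $j$ are divided into as few batches of size at most $t$ as possible, with one empty batch if there are no such clauses. Each batch is a node. Its parent sets consist of the preceding batch of color $j$, if any, together with one group meeting each clause of the batch. The last batch of color $j$ is $y_j$.

Every choice of parent sets is acyclic, the in-degree is at most $r$, and

$$n\le4N/t+2r+1.$$

A path from $x_j$ to $y_j$ exists exactly when some batch of color $j$ has chosen a group that has $x_j$ as a parent. That group meets only one clause of color $j$. Hence all $r$ paths are absent exactly when every clause is satisfied by the assignment of its chosen group. The feature therefore has positive posterior if and only if the formula is satisfiable.

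For fixed $r$ we have $rn\le72N+O(1)$. If $c\le\sigma/72$ and $r$ is large enough that writing the tables takes $O(2^{\sigma N})$ time, an $O(2^{crn})$ algorithm contradicts ETH. For $r=9\lceil\sqrt N\rceil$ we have $r\le n=O(\sqrt N)$, so a $2^{o(n^2)}$ algorithm also contradicts ETH.

**(ii) One limited-length path.** We first group variables and clauses into objects with $q=L-1\ge3$ values, in the manner of Traxler (2008). The length limit will test the values of the variable groups, and acyclicity will test the values of the clause groups.

Divide the variables into $m_1$ groups of size at most $\lfloor\log q\rfloor$, and the clauses into $m_2$ groups of size at most $\lfloor\log_3q\rfloor$, with $m_1+m_2=O(N/\log q+1)$. Map the values $a\in\{1,\dots,q\}$ onto the truth assignments of each variable group. Map the values $b\in\{1,\dots,q\}$ onto the ways of selecting one literal from every clause of each clause group.

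Let $\chi_{ij}(a,b)=1$ if every literal selected by value $b$ of clause group $j$, whose variable lies in group $i$, is true under value $a$ of that group. Otherwise let $\chi_{ij}(a,b)=0$. The formula is satisfiable if and only if

$$X(\mathbf a,\mathbf b)=\sum_{i,j}\chi_{ij}(a_i,b_j)$$

equals $m_1m_2$ for some vectors of values $\mathbf a,\mathbf b$. Extend $\chi_{ij}$ by zero outside $\{1,\dots,q\}^2$, and put

$$e_{ijst}=\chi_{ij}(s,t)-\chi_{ij}(s-1,t)-\chi_{ij}(s,t+1)+\chi_{ij}(s-1,t+1).$$

Then $|e_{ijst}|\le2$, and telescoping gives

$$\chi_{ij}(a,b)=\sum_{s,t=1}^q e_{ijst}\,[a\ge s]\,[b\le t]. \tag{8}$$

*The nodes.* Three kinds of nodes have a choice of parents:

- For each variable group, a node $A_i$ chooses a single parent $x_{a_i}$ among $x_1,\dots,x_q$.
- For each clause group, a node $C_j$ chooses a single parent $h_{b_j}$ among $h_1,\dots,h_q$.
- For $1\le s,t\le q$, a node $E_{st}$ chooses any subset of the nodes $A_i$ and $C_j$.

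Every other node has one parent set, of weight 1, given by the following fixed edges:

- There is a chain $x=x_1\to\dots\to x_q$.
- There is a chain $y_1\to\dots\to y_q=y$, and there are edges $E_{st}\to y_s$ for all $s,t$.
- For each $t<q$ there is a *delay chain* of $L$ new nodes. Its first node has parents $h_t,E_{1t},\dots,E_{qt}$, and its last node is the parent of $h_{t+1}$.

Thus $n=O(N/\log q+q^2)$.

*The graph is acyclic if and only if every edge $C_j\to E_{st}$ has $b_j\le t$.* If $b_j>t$, the edge closes a cycle through $h_{t+1},\dots,h_{b_j}$. If there is no such edge, a topological order starts with $x_1,\dots,x_q$ and the nodes $A_i$. It continues, for $t=1,\dots,q$, with $h_t$, the nodes $C_j$ with $b_j=t$, the nodes $E_{st}$, and the $t$th delay chain if $t<q$. It ends with $y_1,\dots,y_q$.

*There is no path of length at most $L$ from $x$ to $y$ if and only if every edge $A_i\to E_{st}$ has $a_i\ge s$.* A path through a delay chain is longer than $L$. Every other path from $x$ to $y$ has the form

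$$x_1\to\dots\to x_{a_i}\to A_i\to E_{st}\to y_s\to\dots\to y_q,$$

and its length is $L+1+a_i-s$.

*The weights.* Put $\omega=8q^{m_1+m_2}$ and $\Gamma=2\omega^2$. For $u_i,v_j\in\{0,1\}$ define

$$\Phi_{st}(\mathbf u,\mathbf v)=\prod_{i,j}\Gamma^{u_i+v_j}\,\omega^{e_{ijst}u_iv_j}.$$

Each factor equals

$$1+(\Gamma-1)(u_i+v_j)+\big(\Gamma^2\omega^{e_{ijst}}-2\Gamma+1\big)u_iv_j .$$

Its coefficients are positive integers, since $\Gamma^2\omega^{-2}=2\Gamma$. So the multilinear form of $\Phi_{st}$ has nonnegative integer coefficients.

Give a parent set $P$ of $E_{st}$ the coefficient of $\prod_{A_i\in P}u_i\prod_{C_j\in P}v_j$ as its weight. The total weight of the subsets of a given set is then the value of $\Phi_{st}$ at the indicator vector of that set. Give the parent $x_a$ of $A_i$ weight $\Gamma^{m_2q(q-a)}$, and the parent $h_b$ of $C_j$ weight $\Gamma^{m_1q(b-1)}$. All weights have $\mathrm{poly}(n)$ bits.

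Fix $\mathbf a$ and $\mathbf b$. By the two characterizations above, the graph is a DAG with no short path exactly when each $E_{st}$ chooses a subset of

$$\{A_i:a_i\ge s\}\cup\{C_j:b_j\le t\}.$$

By (8), these choices have total weight

$$\omega^{X(\mathbf a,\mathbf b)}\prod_i\Gamma^{m_2qa_i}\prod_j\Gamma^{m_1q(q+1-b_j)}.$$

Multiply by the weights of the nodes $A_i$ and $C_j$, and sum over $\mathbf a$ and $\mathbf b$. For the feature $f$ of (ii), this gives

$$\mu(f)=\Gamma^{2m_1m_2q^2}\sum_{\mathbf a,\mathbf b}\omega^{X(\mathbf a,\mathbf b)}.$$

The last sum is at least $\omega^{m_1m_2}$ if the formula is satisfiable. Otherwise it is at most $q^{m_1+m_2}\omega^{m_1m_2-1}=\omega^{m_1m_2}/8$. We can compute $\mu(1)$ exactly in $3^n\mathrm{poly}(n)$ time (Tian and He, 2009). An approximation of $p(f\mid D)$ within a factor of 2 therefore decides satisfiability.

For fixed $L$ we have $n\le c_1N/\log L+O(1)$ with an absolute constant $c_1$. If $L$ is large, the additional time $3^n\mathrm{poly}(n,N)$ is $O(2^{\sigma N})$. An $O(L^{cn})$ algorithm with $c\le\sigma/c_1$ then contradicts ETH. Finally, $q=\lceil N^{1/3}\rceil+2$ gives $n=O(N/\log N)$, so a $2^{o(n\log n)}$ algorithm also contradicts ETH. $\blacksquare$
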